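\documentclass[envcountsame,runningheads,a4paper]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows,automata,shapes}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\Lose}{\mathrm{Lose}}
\newcommand{\up}{{\uparrow}}
\newcommand{\pb}[2]{\textup{Reach-NBVASS}$_{#1}^{#2}(0)$}
\newcommand{\Inc}{\mathtt{inc}\ }
\newcommand{\Dec}{\mathtt{dec}\ }
\newcommand{\Res}{\mathtt{reset}\ }
\newcommand{\Loop}[1]{\mathtt{loop}\,\{#1\}}
\newcommand{\Move}{\mathrm{Move}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Sim}{\mathrm{Sim}}
\let\kw\textit

\title{Zero-Reachability Games on Non-blocking VASS Beyond Dimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}
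\titlerunning{Zero-Reachability Games Beyond Dimension One}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a counter reachability game under the non-blocking semantics, two players follow the edges of a graph and add their labels to a vector of counters, and a counter that would drop below zero is set to zero. We study the objective of reaching the zero vector in a given location. For one counter and unit updates, Reichert showed that the winner can be decided in polynomial time, starting from the fact that the winning set is downward closed. We determine what remains of this result with more counters. In dimension two, deciding the winner is PSPACE-complete with unit updates and EXPTIME-complete with binary updates. In each dimension $d \ge 3$, it is complete for the fast-growing class $\FF_d$ with either kind of update. The winning set has a finite description in every dimension. We prove that this description can be computed in dimension two, and that it cannot be computed in dimension three or more.
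\end{abstract}

\section{Introduction}

A counter reachability game takes place on a finite graph whose edges carry vectors of $\Z^d$. Each location belongs to one of two players, Reacher and Opponent. The owner of the current location selects an outgoing edge, whose label is added to a vector of $d$ counters. Reacher tries to bring the play to a prescribed location with a prescribed vector. The game is \kw{short-ranged} if all labels lie in $\{-1,0,1\}^d$.

Reichert~\cite{Rei13} compares three ways of treating a counter that would become negative. The $\Z$ semantics allows it, the VASS semantics forbids the move, and the \kw{non-blocking VASS semantics} replaces the negative value by zero. For short-ranged games of dimension one, he obtains PSPACE-completeness under all three semantics, with one exception: under the non-blocking semantics, the objective zero leads to a problem in P. Behind this exception is the fact that the winning set is downward closed, so that it is described by one threshold per location.

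We ask how far this exceptional case extends. The conclusion of~\cite{Rei13} reports undecidability in dimension two, but the proofs given there and in~\cite{BJK10} concern the other two semantics. Non-blocking games with objective zero, which we call \kw{zero-reachability games}, are monotonic, and the usual well-quasi-order arguments for such games~\cite{ABO08} decide the winner in any dimension. These arguments leave two questions open: the complexity of the problem, and whether the thresholds that describe the winning set can be computed. Table~\ref{tab} answers both in every dimension $d \ge 2$.

\begin{table}
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Dimension & Short-ranged & Binary labels & Winning set\\
\hline
$2$ & PSPACE-complete & EXPTIME-complete & computable\\
fixed $d \ge 3$ & $\FF_d$-complete & $\FF_d$-complete & not computable\\
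in the input & $\FF_\omega$-complete & $\FF_\omega$-complete & not computable\\
\hline
\end{tabular}
\end{center}
\caption{Deciding the winner and computing the winning set in zero-reachability games. The classes $\FF_3$ and $\FF_\omega$ are also called TOWER and ACKERMANN.}
\label{tab}
\end{table}

In Section~\ref{sec:three} we prove that deciding the winner is $\FF_d$-complete in dimension $d \ge 3$. We also prove that, for short-ranged games of dimension three, it is undecidable whether Reacher wins from all initial vectors. Hence the winning set cannot be computed, although membership in it is decidable.

In Section~\ref{sec:two} we settle the complexity in dimension two, and we show that the winning set is computable there. The latter is the most delicate result of the paper. The winning set is delimited by one staircase per location. We compare these staircases with their own translates, and deduce that they consist of boundedly many periodic pieces, however far from the origin they lie.

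Earlier work covers dimension one, or a single player. Hunter~\cite{Hun14} proved that one-counter reachability games over $\Z$ with binary labels are EXPSPACE-complete. Baumann, Madnani, Mazowiecki and Zetzsche~\cite{BMMZ23} study the non-blocking semantics without Opponent, under the name of monus semantics. Zero-reachability is then EXPSPACE-complete in general. In dimension two, it is NL-complete with unary labels and PSPACE-complete with binary labels.

Section~\ref{sec:three} adapts techniques from lossy counter machines. Weak computation of a function and of its inverse around a budgeted simulation is the method of Schnoebelen~\cite{Schn10}. Schmitz~\cite{Sch19} proved that reachability with $d \ge 3$ lossy counters is $\FF_d$-complete, and we borrow his use of controlled antichains. Restarting a simulation until it makes no more errors is an idea of Mayr~\cite{May03}; see also~\cite{BCN02}. The closest relatives of our periodicity lemma are the theorem of Comon and Jurski~\cite{CJ98} on iterated conjunctions of difference constraints, and the belt theorem for simulation between one-counter nets~\cite{JMS99,JOS23}, where translation arguments also appear. Unlike the former, our lemma allows the disjunctions that come from Opponent's choices. Unlike the latter, it is uniform over arbitrary boundary values at both ends of an interval.

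\section{Definitions}

For $z \in \Z^d$, we obtain $z^+$ by replacing the negative components of $z$ by $0$, and $\|z\|$ is the sum of the absolute values of the components. The unit vectors are $e_1,\dots,e_d$. Intervals are sets of integers, and $[r,s]$ has length $s-r$. An exponent on a function denotes iteration.

A \kw{zero-reachability game} of dimension $d$ consists of a finite set of locations $Q = Q_1 \uplus Q_2$, a finite set of edges $E \subseteq Q \times \Z^d \times Q$ and a location $q_f$. Every location has an outgoing edge. Reacher owns $Q_1$ and Opponent owns $Q_2$. A \kw{configuration} is a pair $(q,x) \in Q \times \N^d$, and its \kw{norm} is $\|x\|$. In this configuration, the owner of $q$ picks an edge $(q,v,q')$, which leads to the \kw{successor} $(q',(x+v)^+)$. A configuration is \kw{winning} if Reacher has a strategy that forces a visit to $(q_f,0)$ from it. The set of the other configurations is $\Lose$.

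As in~\cite{Rei13}, \pb{d}{} is the problem of deciding whether a given configuration of a given game of dimension $d$ is winning, and \pb{d}{1} is its restriction to short-ranged games. Numbers are written in binary.

We write $(q,x) \le (q',x')$ if $q = q'$ and $x \le x'$ componentwise, and $\up C$ is the upward closure of a set $C$ of configurations. We say that $C$ is \kw{safe for} a set $U$ if $(q_f,0) \notin C$, every configuration of Reacher in $C$ has all its successors in $U$, and every configuration of Opponent in $C$ has a successor in $U$. The set $C$ is a \kw{trap} if it is safe for $C$, and a \kw{certificate} if it is safe for $\up C$. As in any reachability game, $\Lose$ is the greatest trap.

The map $x \mapsto (x+v)^+$ is monotonic, so the upward closure of a certificate is a trap. In particular $\Lose$ is upward closed, as observed in~\cite{Rei13} for $d = 1$. By Dickson's lemma it has finitely many minimal elements, which form its \kw{basis}. To \kw{compute the winning set} means to compute this basis from the game.

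We use the fast-growing classes of~\cite{Sch16}. Let $F_0(m) = m+1$ and $F_{k+1}(m) = F_k^{m+1}(m)$. For $d \ge 3$, the class $\FF_d$ contains the problems decidable in time $F_d(F_{d-1}^c(m))$ on inputs of size $m$, for some constant $c$. Hardness refers to reductions in time $F_{d-1}^c(m)$. The class $\FF_\omega$ is defined in the same way from $F_\omega(m) = F_{m+1}(m)$, with primitive recursive functions in place of $F_{d-1}^c$. For $d \ge 3$ we have $F_2(F_d(m)) \le F_d(m+1)$. Therefore any fixed elementary function of $F_d(m)$ is at most $F_d(m+c)$, for a constant $c$ that does not depend on $d$.

\section{Zero-reachability games in dimension three or more}\label{sec:three}

The tools of the first two subsections also apply in dimension two, and we use them again in Section~\ref{sec:two}.

\subsection{Reduction from reset programs to non-blocking VASS}

Our lower bounds are written as programs that Opponent must keep from failing. A \kw{reset program} has $d$ counters over $\N$ and finitely many lines. A line is one of the following:
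\begin{itemize}
\item an instruction $\Inc c$, $\Dec c$ or $\Res c$, with one next line;
\item a choice of the next line, made by a specified player;
\item one of the final lines \texttt{accept} and \texttt{reject}.
\end{itemize}
A play \kw{fails} if it reaches \texttt{reject} or applies \texttt{dec} to a counter of value $0$. Reacher wins the plays that fail, and Opponent wins all other plays, including the infinite ones. In other words, reset programs are energy games with resets.

Under the non-blocking semantics, a decrementing loop lets Reacher empty a counter. This gives resets. It also lets him prove that a counter is zero, by emptying all the others.

\begin{proposition}\label{prop:red}
From a reset program with $d$ counters, one can build in polynomial time a short-ranged game of dimension $d$, whose locations include the lines, such that Opponent wins the program from line $p$ and vector $x$ if, and only if, $(p,x) \in \Lose$.
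\end{proposition}

\begin{proof}
We add the locations $q_f,\mathrm{check}_1,\dots,\mathrm{check}_d$. Opponent owns his choice lines and Reacher owns everything else. The edges are the following, where $p'$ is the line that comes after $p$ (see Figure~\ref{fig}).
\begin{itemize}
\item A choice line has an edge with label $0$ to each possible next line.
\item If $p$ increments counter $i$, there is an edge $(p,e_i,p')$.
\item If $p$ decrements counter $i$, there are edges $(p,-e_i,p')$ and $(p,0,\mathrm{check}_i)$.
\item If $p$ resets counter $i$, there are edges $(p,-e_i,p)$ and $(p,0,p')$.
\item The location $\mathrm{check}_i$ has a loop $-e_j$ for each $j \ne i$, and \texttt{reject} has a loop $-e_j$ for each $j$. These locations have an edge with label $0$ to $q_f$.
\item The locations $q_f$ and \texttt{accept} only have a loop with label $0$.
\end{itemize}

If Reacher wins the program, he follows his strategy in the game and carries out every reset completely. When the play of the program fails, he is in \texttt{reject}, or he can enter $\mathrm{check}_i$ while counter $i$ is zero. In both cases he reaches $(q_f,0)$.

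Otherwise Opponent has a winning strategy in the program. He follows it in the game, and pretends that all resets are complete. The actual vector is always at least the pretended one. Thus \texttt{reject} is never visited, and $\mathrm{check}_i$ is only entered when counter $i$ is positive. The play avoids $(q_f,0)$.\qed
\end{proof}

\begin{figure}
\begin{center}
\begin{tikzpicture}[->,>=stealth',auto,semithick,font=\small,
  rea/.style={circle,draw,minimum size=9mm,inner sep=1pt},
  any/.style={diamond,draw,minimum size=9mm,inner sep=1pt}]
\node[rea] (p) at (0,0) {$p$};
\node[any] (n) at (0,-1.8) {$p'$};
\node[rea] (c) at (2.3,0) {check$_1$};
\node[rea] (f) at (4.6,0) {$q_f$};
\node[rea] (r) at (8,0) {$p$};
\node[any] (m) at (8,-1.8) {$p'$};
\path (p) edge node {$(-1,0)$} (n)
          edge node {$(0,0)$} (c)
      (c) edge [loop above] node {$(0,-1)$} (c)
          edge node {$(0,0)$} (f)
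      (f) edge [loop above] node {$(0,0)$} (f)
      (r) edge [loop above] node {$(-1,0)$} (r)
          edge node {$(0,0)$} (m);
\end{tikzpicture}
\end{center}
\caption{A decrement (left) and a reset (right) of the first of two counters.}
\label{fig}
\end{figure}

We now let Opponent produce a large number, and prove later that he still holds it. Let $A_1(m) = 2m$ and $A_{k+1}(m) = A_k^m(1)$. By induction on $k$, these functions are increasing and satisfy $A_k(m) \ge 2m$. Moreover,
\begin{equation}\label{eq:AF}
2F_k(m)+2 \le A_k(2m+2) \qquad (k \ge 1).
\end{equation}
Indeed, equality holds for $k = 1$. Applying~\eqref{eq:AF} $m+1$ times gives $2F_{k+1}(m)+2 \le A_k^{m+1}(2m+2)$, and this is at most $A_{k+1}(2m+2)$ because $2m+2 \le 2^{m+1} \le A_k^{m+1}(1)$.

We name the counters $x,c_1,\dots,c_{d-1}$. In $\Loop{P}$, Opponent decides before each iteration whether to run $P$ or to leave. We define the following fragments, in which Reacher has no choice:
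\begin{align*}
\Move(c,c') &= \Loop{\Dec c;\ \Inc c'};\ \Res c\\
\Pos &= \Dec x;\ \Inc x\\
\Up_1 &= \Move(x,c_1);\ \Loop{\Dec c_1;\ \Inc x;\ \Inc x};\ \Res c_1\\
\Up_{k+1} &= \Move(x,c_{k+1});\ \Inc x;\ \Loop{\Dec c_{k+1};\ \Up_k};\ \Res c_{k+1}\\
\Down_1 &= \Loop{\Dec x;\ \Dec x;\ \Inc c_1};\ \Res x;\ \Move(c_1,x)\\
\Down_{k+1} &= \Pos;\ \Loop{\Down_k;\ \Pos;\ \Inc c_{k+1}};\ \Res x;\ \Move(c_{k+1},x).
\end{align*}
Given $n$, the fragment $\Gen$ is $\Inc x$ followed by $n$ copies of $\Up_{d-1}$. The program $\Test$ consists of $n$ copies of $\Down_{d-1}$ followed by $\Dec x;\ \mathtt{accept}$. Their size is $O(dn)$.

\begin{lemma}\label{lem:gen}
Let $d \ge 2$, $n \ge 1$ and $N = A_d(n)$.
\begin{enumerate}
\item From the zero vector, every execution of $\Gen$ either fails or ends with $x \le N$ and all other counters at zero. Opponent can obtain $x = N$.
\item If all counters but $x$ are zero, Opponent wins $\Test$ if, and only if, $x \ge N$.
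\end{enumerate}
\end{lemma}

\begin{proof}
The fragments $\Up_k$ and $\Down_k$ only use $x,c_1,\dots,c_k$. Start one of them with $x = m$ and $c_1 = \dots = c_k = 0$. We claim that every execution is finite, and that an execution that does not fail ends with $c_1 = \dots = c_k = 0$ and a value $x = m'$ as follows.
\begin{itemize}
\item For $\Up_k$, we have $m' \le A_k(m)$, and Opponent can obtain equality.
\item For $\Down_k$, we have $A_k(m') \le m$, and Opponent can obtain every such $m'$.
\end{itemize}
This is clear for $k = 1$. In $\Up_{k+1}$, the fragment $\Up_k$ is run at most $m$ times from $x = 1$, and Opponent can run it exactly $m$ times. This gives the first item.

In $\Down_{k+1}$, let $m_0 = m,m_1,m_2,\dots$ be the values of $x$ after the successive executions of $\Pos$. They are positive and satisfy $2m_{j+1} \le A_k(m_{j+1}) \le m_j$, so the loop cannot run forever. If it is left after $j$ iterations, then $m' \le j$ and $m \ge A_k^j(m_j) \ge A_{k+1}(j)$. Conversely, if $m \ge A_{k+1}(m')$, then Opponent can make $m'$ iterations with $m_j = A_k^{m'-j}(1)$ for $j \ge 1$, and end with $x = m'$.

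The lemma follows from the claim, since $N = A_{d-1}^n(1)$.\qed
\end{proof}

\subsection{The size of certificates}

Opponent only needs those elements of the basis that he can meet from the initial configuration. They lie on antichains along which the norm grows slowly. Let $W \ge 1$ bound the norms of the labels, and let
\[
h_1(t) = t+W, \qquad h_{k+1}(t) = h_k^{t+1}(t).
\]
These functions are increasing, and $t+W \le h_k(t) \le h_{k+1}(t)$.

\begin{lemma}\label{lem:anti}
Let $\gamma_0,\dots,\gamma_{\ell-1}$ be pairwise incomparable configurations such that $\gamma_i$ has norm at most $m+iW$. Then $m+\ell W \le h_d^{|Q|}(m)$.
\end{lemma}

\begin{proof}
A \kw{$k$-flat} is a set of configurations obtained by fixing the location and $d-k$ counters. At stage $i$, we put $t = m+iW$ and we have a family of flats that covers $\gamma_i,\dots,\gamma_{\ell-1}$. If it has $a_k$ many $k$-flats for $1 \le k \le d$, the \kw{potential} is $h_d^{a_d} \circ \dots \circ h_1^{a_1}(t)$. At stage $0$ we take the $|Q|$ many $d$-flats, and the potential is $h_d^{|Q|}(m)$. At stage $\ell$ it is at least $m+\ell W$. It suffices to go from each stage to the next without increasing the potential.

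Take a $k$-flat of the family that contains $\gamma_i$. If $k = 1$, it is totally ordered and contains no later $\gamma_j$. We remove it, and the potential is unchanged.

If $k \ge 2$, every later $\gamma_j$ in this flat is smaller than $\gamma_i$ on some free counter. Hence we can replace the flat by at most $t$ many $(k-1)$-flats. Let $H = h_{k-1}^{a_{k-1}} \circ \dots \circ h_1^{a_1}$. We need $h_{k-1}^t(H(t+W)) \le h_k(H(t))$, which follows from
\[
H(t+W) \le h_{k-1}^{H(t)+1-t}(H(t)).
\]
If $H$ is the empty composition, this says $t+W \le h_{k-1}(t)$. Otherwise $H$ is composed of $r \ge 1$ functions that lie between $h_1$ and $h_{k-1}$. Then $H(t) \ge t+rW$, so $H(t+W) \le H(H(t)) \le h_{k-1}^r(H(t))$ and $r \le H(t)-t$.\qed
\end{proof}

\begin{proposition}\label{prop:cert}
Let $\gamma$ be a configuration of norm $m$ and let $B = h_d^{|Q|}(m)$. Then $\gamma \in \Lose$ if, and only if, $\gamma \in \up C$ for a certificate $C$ whose elements have norm at most $B$. This can be decided in time polynomial in $(B+1)^d$ and in the size of the game. Moreover $B \le F_d(m+W|Q|)$, and $B+1 = (m+1)(W+1)^{|Q|}$ if $d = 2$.
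\end{proposition}

\begin{proof}
We know that $\up C \subseteq \Lose$ for every certificate $C$. Conversely, let $\gamma \in \Lose$. We define a graph on the basis. For an element of Reacher we consider all its successors, and for an element of Opponent we consider one successor in $\Lose$. For each of these successors, we draw an arc to an element of the basis below it. Let $\gamma_0 \le \gamma$ be in the basis. The set $C$ of vertices reachable from $\gamma_0$ is a certificate. Each of them ends a simple path from $\gamma_0$. The vertices of this path are pairwise incomparable, and an arc increases the norm by at most $W$. Lemma~\ref{lem:anti} bounds their norms by $B$.

To find the greatest certificate with norms at most $B$, we start with all configurations of norm at most $B$ and repeatedly delete those that violate the definition.

We have $h_1 = F_0^W$. If $h_k \le F_{k-1}^W$, then $h_{k+1}(t) \le F_{k-1}^{W(t+1)}(t) \le F_k^W(t)$, because $F_{k-1}^{t+1}(s) \le F_k(s)$ for $s \ge t$. Hence $B \le F_{d-1}^{W|Q|}(m) \le F_d(m+W|Q|)$. Finally, $h_2(t)+1 = (t+1)(W+1)$.\qed
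\end{proof}

\subsection{Complexity of deciding the winner}

Let $M$ be a deterministic Minsky machine with two counters $c_1$ and $c_2$. The reset program $\Sim(M)$ imitates it, with a third counter $x$ as a budget.
\begin{itemize}
\item An increment of $c_i$ becomes $\Dec x;\ \Inc c_i$.
\item At an instruction ``if $c_i = 0$ go to $p$, else decrement $c_i$ and go to $p'$'', Opponent either runs $\Res c_i$ and goes to $p$, or runs $\Dec c_i;\ \Inc x$ and goes to $p'$.
\item The halting instructions become \texttt{accept} and \texttt{reject}.
\end{itemize}
We call $x+c_1+c_2$ the \kw{total}. A simulated step that does not fail preserves the total if it is the correct step of $M$, and decreases the total otherwise.

An incorrect step could lead Opponent to an infinite play, which he would win. We prevent this without a further counter, by letting Reacher inspect the total at any time.

\begin{theorem}\label{thm:Fd}
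For each $d \ge 3$, \pb{d}{1} and \pb{d}{} are $\FF_d$-complete. Both problems are $\FF_\omega$-complete when $d$ is part of the input.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:cert}.

Take a problem in $\FF_d$ and an input $w$. By Minsky's simulation of Turing machines~\cite{Min67}, which has elementary overhead, we can build in elementary time a two-counter machine $M$ with the following properties. From zero counters, it halts and gives the answer for $w$. During its run, $c_1+c_2 \le F_d(m)$, where $m = F_{d-1}^c(|w|)+c$ for a constant $c$. Let $n = 2m+2$ and $N = A_d(n)$. By~\eqref{eq:AF}, the run satisfies $c_1+c_2 \le N$.

Our program starts from the zero vector, and runs $\Gen$ and then $\Sim(M)$. Before each instruction of $M$, Reacher may leave the simulation for
\[
\Move(c_1,x);\ \Move(c_2,x);\ \Test.
\]
By Lemma~\ref{lem:gen}, Opponent wins this branch if, and only if, the total is at least $N$.

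If $M$ accepts, Opponent produces $x = N$ and simulates $M$ correctly. No decrement fails and the total remains $N$, so he wins. If $M$ rejects, Reacher leaves the simulation as soon as the total is less than $N$. If this never happens, then all simulated steps are correct, since the total starts at $N$ or below. The play then fails, at the latest in \texttt{reject}. We conclude with Proposition~\ref{prop:red} and the closure of $\FF_d$ under complement.

For a problem in $\FF_\omega$, the counters of $M$ are bounded by $F_{m+1}(m)$, where $m \ge 2$ is primitive recursive in $|w|$. We use the same program with $d = m+1$.\qed
\end{proof}

\subsection{Uncomputability of the winning set}

Proposition~\ref{prop:cert} bounds a certificate in terms of a configuration that is already in $\Lose$. With three counters, there is no computable bound on the first such configuration in a given location.

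\begin{theorem}\label{thm:undec}
Let $d \ge 3$. Given a short-ranged zero-reachability game of dimension $d$ and a location $q_0$, it is undecidable whether $(q_0,x)$ is winning for all $x \in \N^d$. Consequently, the winning set is not computable in dimension $d$.
\end{theorem}

\begin{proof}
We reduce from the halting problem for a two-counter machine $M$ that starts with zero counters. We build a two-counter machine $M'$ that has one \kw{checkpoint} for each instruction of $M$. At a checkpoint, with $c_1 = z$ and $c_2 = 0$, the machine $M'$ rejects if $z = 0$. Otherwise it performs the instruction of $M$ on the exponents of $2$ and $3$ in $z$, multiplies the result by $5$, and goes to the appropriate checkpoint. For a halting instruction, it sets $c_1$ to $1$ and goes to the initial checkpoint $q_0$; we call this a \kw{restart}.

We use the usual routines for multiplication and division~\cite{Min67}. Between two checkpoints, $M'$ runs a bounded number of loops. Each of them decreases one counter until it is zero, and the last one empties $c_2$. Thus every infinite run of $M'$, from any configuration, enters checkpoints infinitely often, and does so with $c_2 = 0$.

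We claim that Opponent wins $\Sim(M')$ from $q_0$ with some vector if, and only if, $M$ halts. If $M$ halts, the run of $M'$ from $q_0$ with $(c_1,c_2) = (1,0)$ is periodic. With a large enough budget $x$, Opponent follows it forever.

Conversely, $M'$ never accepts, so a play that Opponent wins is infinite. Its total is eventually constant. From then on, the play describes a correct infinite run of $M'$ with bounded counters. In the absence of a restart, the exponent of $5$ in $z \ge 1$ increases from each checkpoint to the next. Hence this run restarts infinitely often. Between two restarts, it simulates a halting run of $M$ from zero counters.

It remains to add $d-3$ unused counters and to apply Proposition~\ref{prop:red}.\qed
\end{proof}

\section{Zero-reachability games in dimension two}\label{sec:two}

In this section the two counters are $x$ and $y$. In the fragments of Lemma~\ref{lem:gen}, the counter $y$ plays the role of $c_1$, and $N = A_2(n) = 2^n$.

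\subsection{Complexity of deciding the winner}

A certificate may have exponentially many elements. However, its upward closure meets each vertical line in one half-line per location. In a short-ranged game, we can guess these half-lines from left to right and forget them as we go.

\begin{theorem}\label{thm:pspace}
\pb{2}{1} is \textup{PSPACE}-complete. The upper bound only requires that the first component of each label be in $\{-1,0,1\}$.
\end{theorem}

\begin{proof}[PSPACE-membership]
Let $(q_0,(x_0,y_0))$ be the initial configuration. The bound $B$ of Proposition~\ref{prop:cert} has polynomially many bits. We look for functions $u_q : \N \to [0,B] \cup \{\infty\}$, for $q \in Q$, that are constant from $B$ on and satisfy two conditions.
\begin{itemize}
\item We have $u_{q_f}(0) > 0$ and $u_{q_0}(x_0) \le y_0$.
\item Whenever $u_q(x) < \infty$, the inequality $(u_q(x)+b)^+ \ge u_{q'}((x+a)^+)$ holds for every edge $(q,(a,b),q')$ if $q \in Q_1$, and for some such edge if $q \in Q_2$.
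\end{itemize}
If such functions exist, then $\{(q,(x,y)) \mid y \ge u_q(x)\}$ is a trap that contains the initial configuration. Conversely, if this configuration is in $\Lose$, we take the certificate $C$ of Proposition~\ref{prop:cert} and $u_q(x) = \min\{y \mid (q,(x,y)) \in \up C\}$.

The second condition at $x$ only involves the arguments $x-1$, $x$ and $x+1$, and it is the same for all $x \ge B+1$. We guess the values by increasing $x$, and keep those of three consecutive arguments in memory. Savitch's theorem and closure under complement give the result.\qed
\end{proof}

For the lower bound, we evaluate a monotone map backwards, as one does with alternating automata over one letter~\cite{JS07}. The two counters ensure that the number of steps is exactly $2^n$.

\begin{proof}[PSPACE-hardness]
Take a deterministic Turing machine that works in polynomial space, and an input. We describe a configuration of the machine by one bit for each cell and each possible content, where the content includes the state if the head is on the cell. One step is a map $\Phi$ on bit vectors, and each component $\Phi_i$ is a disjunction of conjunctions of at most three bits. Let $s$ describe the initial configuration. We may assume that the machine accepts if, and only if, $\Phi^N(s)_1 = 1$, where $N = 2^n$ and $n$ is polynomial.

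Our program starts from the zero vector, runs $\Gen$ and goes to the line $\mathrm{Bit}_1$. At the line $\mathrm{Bit}_i$, Opponent has the following options.
\begin{itemize}
\item He runs $\Dec x;\ \Inc y$ and picks a conjunction of $\Phi_i$; the program rejects if there is none. Reacher picks a bit $j$ of this conjunction, and the play goes to $\mathrm{Bit}_j$.
\item Provided that $s_i = 1$, he runs $\Res x;\ \Move(y,x);\ \Test$.
\end{itemize}
The second option, when it is available, wins exactly when $y \ge N$. The first option preserves $x+y$ and can only be used finitely often. So Opponent loses if $\Gen$ ends with $x < N$. When $x+y = N$, an induction on $x$ shows that he wins from $\mathrm{Bit}_i$ if, and only if, $\Phi^x(s)_i = 1$. Hence he wins the program exactly when the machine accepts, and Proposition~\ref{prop:red} applies.\qed
\end{proof}

When both counters have binary updates, the standard simulation of a bounded counter by two complementary energy counters~\cite{FJLS11} matches the bound of Proposition~\ref{prop:cert}.

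\begin{theorem}\label{thm:exptime}
\pb{2}{} is \textup{EXPTIME}-complete.
\end{theorem}

\begin{proof}
Membership follows from Proposition~\ref{prop:cert}. A countdown game has a finite set of transitions $(p,k,p')$, with $k > 0$ in binary, and an initial pair $(p_0,N)$. In a pair $(p,m)$, the first player picks a number $k \le m$ that labels a transition from $p$. The second player picks such a transition $(p,k,p')$, and the new pair is $(p',m-k)$. Deciding whether the first player can force the value $0$ is EXPTIME-complete~\cite{JLS07}.

With binary labels, Proposition~\ref{prop:red} extends to instructions that add $k$ to a counter, or subtract $k$ and fail if the counter is less than $k$. For the latter we use the edges $(p,-ke_i,p')$ and $(p,-(k-1)e_i,\mathrm{check}_i)$. Our program first adds $N$ to $x$. In a state $p$, Opponent may pick the label $k$ of a transition from $p$, subtract $k$ from $x$ and add $k$ to $y$, after which Reacher picks the transition. Alternatively, he may subtract $N$ from $y$ and accept. All plays are finite and $x+y = N$ holds in every state. So Opponent wins if, and only if, the first player wins the countdown game.\qed
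\end{proof}

\subsection{Piecewise periodicity of least solutions}

We now prepare the computation of the winning set. This subsection is about families of staircases that are as low as some local constraints allow, and does not refer to games.

A \kw{system} on $n$ curves is a finite set of constraints of the form
\[
f_i(t+\varepsilon) \ \ge \min_{(j,\varepsilon',c) \in X} \bigl(f_j(t+\varepsilon')+c\bigr),
\]
where $i \in [1,n]$, $\varepsilon \in \{0,1\}$ and $\emptyset \ne X \subseteq [1,n] \times \{0,1\} \times \{-1,0,1\}$. For $f : [\alpha,\beta] \to \Z^n$, let $\Delta f(t) = f(t+1)-f(t)$. The function $f$ is a \kw{solution} if, for $\alpha \le t < \beta$, all constraints hold and $\Delta f(t) \in \{-1,0\}^n$. It is a \kw{least solution} if moreover $f \le f'$ for every solution $f'$ on $[\alpha,\beta]$ that agrees with $f$ at $\alpha$ and at $\beta$.

The pointwise minimum of two solutions is a solution. Solutions and least solutions are preserved when we shift the argument or add the same integer to all curves. Two solutions that agree at a common endpoint can be concatenated. Therefore the restriction of a least solution to a subinterval is a least solution.

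An interval $[r,s]$ is \kw{$p$-regular} for $f$ if $\Delta f(t+p) = \Delta f(t)$ whenever $r \le t$ and $t+p < s$. An interval of length at most $p$ is $p$-regular, and $p$-regularity implies regularity for the multiples of $p$. When we \kw{cut} an interval, consecutive pieces share an endpoint. Our aim is the following statement, whose bounds do not depend on the interval or on the values at its endpoints.

\begin{proposition}\label{prop:flat}
From $n$, one can compute positive integers $a_n$ and $K_n$ such that the domain of every least solution of every system on at most $n$ curves can be cut into at most $K_n$ intervals that are $a_n$-regular.
\end{proposition}

We need three lemmas. The first one is a maximum principle. For $p \ge 1$ and $t \in [\alpha,\beta-p]$, let $M_p(t)$ and $m_p(t)$ be the largest and the smallest component of $f(t+p)-f(t)$.

\begin{lemma}\label{lem:max}
Let $f$ be a least solution and $\alpha \le r \le t \le s \le \beta-p$. Then
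\[
M_p(t) \le \max(M_p(r),M_p(s)) \quad\text{and}\quad m_p(t) \ge \min(m_p(r),m_p(s)).
\]
In particular, each of $M_p$ and $m_p$ changes its value at most $2p$ times.
\end{lemma}

\begin{proof}
On $[r,s]$, let $g$ be a least solution and $g'$ be a solution, with $g \le g'$ at both endpoints. Then $\min(g,g')$ is a solution that agrees with $g$ at the endpoints, so $g \le g'$ everywhere. For the first inequality, we take $g = f(\cdot+p)$ and $g' = f+\max(M_p(r),M_p(s))$. For the second one, we take $g = f$ and $g' = f(\cdot+p)-\min(m_p(r),m_p(s))$.

The values of $M_p$ lie in $[-p,0]$. At each change, we enter or leave one of the $p$ sets $\{t \mid M_p(t) \le \mu\}$ with $-p \le \mu < 0$, and these sets are intervals. The case of $m_p$ is symmetric.\qed
\end{proof}

The second lemma allows an induction on the number of curves. We say that $f$ is \kw{separated} on an interval if the indices can be partitioned into two nonempty sets $H$ and $L$ such that $f_i(t) \ge f_j(t)+3$ for all $i \in H$, all $j \in L$ and all $t$ in the interval. We write $f_H$ and $f_L$ for the two subfamilies of curves.

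\begin{lemma}\label{lem:sep}
If a least solution $f$ is separated on an interval of positive length, then on this interval each of $f_H$ and $f_L$ is a least solution of some system.
\end{lemma}

\begin{proof}
For $i \in H$, $j \in L$ and $\varepsilon,\varepsilon' \in \{0,1\}$, we have
\begin{equation}\label{eq:gap}
f_i(t+\varepsilon) \ge f_j(t+\varepsilon')+2.
\end{equation}

For $f_L$, we keep the constraints whose left side is in $L$, and we delete their terms with an index in $H$. By~\eqref{eq:gap}, these terms exceed the left side. So some term remains, and $f_L$ is a solution. If $g$ is a solution with the same values at the endpoints, then $(f_H,\min(f_L,g))$ solves the original system. Hence $f_L \le g$.

For $f_H$, we keep the constraints in which all indices are in $H$. Suppose that a solution $g$ agrees with $f_H$ at the endpoints and that the largest value $\delta$ of $f_i(t)-g_i(t)$ is positive. Then $g' = \min(f_H,g+\delta-1)$ is a solution with the same values at the endpoints, $f_H-1 \le g' \le f_H$ and $g' \ne f_H$. The pair $(g',f_L)$ solves the original system. Indeed, a constraint with its left side in $H$ and a term in $L$ holds by~\eqref{eq:gap}. In a constraint with its left side in $L$, only the right side can have decreased. This contradicts the assumption that $f$ is least.\qed
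\end{proof}

The third lemma will show that, if the largest slope is attained on every short window, then it is attained by a single curve over long stretches. Given functions $g_1,\dots,g_n$ on $[0,J]$, a \kw{plateau} is a subinterval on which at least one of them is constant.

\begin{lemma}\label{lem:plateau}
Let $J \ge n \ge 1$, and assume the following.
\begin{enumerate}
\item[(i)] Every subinterval of $[0,J]$ of length $n$ is a plateau.
\item[(ii)] If $0 \le k' < k < k'' \le J-b$ and $[k,k+b]$ is a plateau, then $[k',k'+b]$ or $[k'',k''+b]$ is a plateau.
\end{enumerate}
Then $[0,J]$ can be cut into at most $2n$ plateaus.
\end{lemma}

\begin{proof}
Let $e(k)$ be the largest integer such that $[k,e(k)]$ is a plateau. The function $e$ is nondecreasing, and $e(k) \ge \min(k+n,J)$ by~(i). We call $k$ \kw{fresh} if $k = 0$ or $e(k) > e(k-1)$. Cutting $[0,J]$ at the fresh points gives plateaus, so it suffices to show that there are at most $2n$ fresh points.

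For each fresh $k$, choose a function that is constant on $[k,e(k)]$. If $k < k' \le e(k)$ are both fresh, their functions are different, since otherwise $e(k'-1) \ge e(k')$. Therefore
\begin{equation}\label{eq:fresh}
\text{there are no fresh points } k_0 < \dots < k_n \text{ with } k_n \le e(k_0).
\end{equation}
Let $\sigma$ be the first $k \ge 1$ with $e(k) \ge e(k-1)+2$, or $J+1$ if there is none.

Suppose that there are more than $n$ fresh points before $\sigma$, and let $k_0 = 0,\dots,k_n$ be the first ones. Then $e(k_n-1) = e(0)+n-1 < J$. Thus $k_n-1+n \le e(0)+n-1$, which contradicts~\eqref{eq:fresh}.

Now assume $\sigma \le J$, and let $\rho(k) = e(k)-k$. We have $\rho(\sigma) > \rho(\sigma-1) \ge n$. Let $k \ge \sigma$ satisfy $\rho(k) \ge \rho(\sigma)$ and $e(k) < J$. We apply~(ii) with $k' = \sigma-1$, $k'' = k+1$ and $b = \rho(k)$. Since $[k',k'+b]$ is not a plateau, we get $\rho(k+1) \ge \rho(k)$, and $k+1$ is fresh. By induction, all points from $\sigma$ on are fresh until $e$ reaches $J$, and no later point is fresh. As $\sigma+n \le e(\sigma)$, there are at most $n$ of them by~\eqref{eq:fresh}.\qed
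\end{proof}

\begin{proof}[of Proposition~\ref{prop:flat}]
We use induction on $n$, with $a_0 = K_0 = 1$. Below, ``boundedly many'' means at most a number computable from $n$. Let $f$ be a least solution on $[\alpha,\beta]$ with $n$ curves, and let
\[
a = a_{n-1},\quad K = 2K_{n-1},\quad \ell = Kna,\quad D = n(\ell+3),\quad P = (D+1)^n.
\]
Note that $na \le P$. Lemma~\ref{lem:sep} and the induction hypothesis give the following.
\begin{itemize}
\item[$(*)$] An interval on which $f$ is separated can be cut into at most $K$ intervals that are $a$-regular.
\end{itemize}
We will cut $[\alpha,\beta]$ into boundedly many intervals, each of them $p$-regular for some $p \le P$. Then $a_n = P!$ is suitable.

By Lemma~\ref{lem:max}, we can cut $[\alpha,\beta]$ into boundedly many pieces of two kinds: intervals of length one, and intervals $[r,s] \subseteq [\alpha,\beta-P]$ of length at least $P+\ell$ on which $M_p$ and $m_p$ are constant for all $p \le P$. It remains to treat one such interval $[r,s]$. The \kw{spread} of a vector is the difference between its largest and its smallest component.

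\smallskip\noindent
\emph{Case 1: the vectors $f(r),\dots,f(r+P)$ have spread at most $D$.}
Up to adding the same integer to all components, there are at most $P$ vectors of spread at most $D$. So two of them, $f(t)$ and $f(t+p)$, differ by the same integer in all components. Then $M_p(t) = m_p(t)$. Both functions are constant on $[r,s]$, so $f(\cdot+p)-f$ is constant there, and $[r,s]$ is $p$-regular.

\smallskip\noindent
\emph{Case 2: some $f(t)$ with $r \le t \le r+P$ has spread greater than $D$.}
When we sort the components of $f(t)$, two consecutive ones differ by at least $\ell+3$. The difference between two curves changes by at most one at each step, so $f$ is separated on $[t,t+\ell]$. By~$(*)$, this interval contains an $a$-regular interval $[t',t'+na]$. Hence $M_{na}(t') = nM_a(t')$. If $\mu$ is the value of $M_a$ on $[r,s]$, it follows that $M_{na} = n\mu$ on all of $[r,s]$.

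Let $J = \lfloor (s-r)/a \rfloor \ge n$, and let
\[
g_i(k) = f_i(r+ka)-k\mu \qquad (0 \le k \le J).
\]
These functions are nonincreasing, by the definition of $\mu$. So $M_{ba}(r+ka) \le b\mu$ whenever $k+b \le J$, with equality exactly when $[k,k+b]$ is a plateau. Condition~(i) of Lemma~\ref{lem:plateau} holds because $M_{na} = n\mu$, and condition~(ii) follows from Lemma~\ref{lem:max} with $p = ba$. Thus $[0,J]$ can be cut into at most $2n$ plateaus.

Consider one of these plateaus, on which $g_{i_0}$ is constant. Let $R = n(a+3)$ and
\[
\hat g_i = \max(-R,\min(R,g_i-g_{i_0})).
\]
On the plateau, each $\hat g_i$ is nonincreasing and changes at most $2R$ times. We cut the plateau into boundedly many pieces that have length one or on which all $\hat g_i$ are constant. A piece of length one corresponds to an interval of length $a$ for $f$, which is $a$-regular, and so is the remainder $[r+Ja,s]$. For a piece $[k,k']$ on which all $\hat g_i$ are constant, there are two possibilities.
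\begin{itemize}
\item If $|\hat g_i| < R$ for all $i$, then all $g_i$ are constant on $[k,k']$. For $k \le j < k'$, the restrictions of $f$ to $[r+ja,r+(j+1)a]$ then have the same values at the endpoints, up to a shift and an additive constant. A least solution is determined by these values, so $[r+ka,r+k'a]$ is $a$-regular.
\item Otherwise the values $\hat g_i$ include $0$ and one of $\pm R$. When we sort them, two consecutive ones differ by at least $a+3$. This gives a partition with $g_i-g_j \ge a+3$ on $[k,k']$ for all $i \in H$ and $j \in L$. Hence $f$ is separated on $[r+ka,r+k'a]$, and $(*)$ applies.\qed
\end{itemize}
\end{proof}

\subsection{Computing the winning set}

We scan $\Lose$ along the diagonals $x-y = t$, so that its boundary has no jumps. Away from the axes, no counter is truncated, and being a trap amounts to solving a system. Since $\Lose$ is the greatest trap, its boundary is a least solution.

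\begin{theorem}\label{thm:comp}
The winning set of a zero-reachability game of dimension two is computable, with or without the short-range property.
\end{theorem}

\begin{proof}
We replace each edge with a nonzero label $(a,b)$ by a path through new locations: one edge with label $0$, then $|a|$ equal unit steps on the first counter, then $|b|$ equal unit steps on the second. The path has the same effect as the edge under the non-blocking semantics, so $\Lose$ is unchanged on the old locations. Now every location either has only edges with label $0$, or has a single edge, with label $\pm e_1$ or $\pm e_2$.

\smallskip\noindent
\emph{The boundary.}
Let $Q^+$ be the set of locations that occur in $\Lose$. For $q \in Q^+$ and $t \in \Z$, let
\[
f_q(t) = \min\{y \mid (q,(t+y,y)) \in \Lose\}.
\]
As $\Lose$ is upward closed, this is well defined, and $(q,(x,y)) \in \Lose$ if, and only if, $y \ge f_q(x-y)$. Adding $e_1$ to a vector shows that $f_q(t+1) \le f_q(t)$, and adding $e_2$ shows that $f_q(t) \le f_q(t+1)+1$. If $T$ exceeds all numbers in the basis, then $\Delta f_q(t) = 0$ for $t \ge T$ and $\Delta f_q(t) = -1$ for $t < -T$. We do not assume that $Q^+$ or $T$ is known.

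We call $q$ \kw{full} at $t$ if $(q,(x,y)) \in \Lose$ for all $(x,y) \in \N^2$ with $x-y = t$. The set of full locations can only grow when $t$ moves away from $0$, in either direction. So we can cut $[-T,T]$ into at most $2|Q|$ intervals of length one and at most $2|Q|+2$ intervals that lie on one side of $0$ and on which the set of full locations is constant.

Let $I = [\alpha,\beta]$ be an interval of the latter kind, and let $Q' \subseteq Q^+$ be the set of locations that are not full on $I$. For a full location $q$, the function $\Delta f_q$ is constant on $[\alpha,\beta-1]$. We define a system on the curves indexed by $Q'$. For $q \in Q'$, it has the following constraints.
\begin{itemize}
\item If $q \in Q_1$ has only edges with label $0$, then $f_q(t) \ge f_{q'}(t)$ for each target $q' \in Q'$ of these edges.
\item If $q \in Q_2$ has only edges with label $0$ and none of their targets is full, then $f_q(t) \ge \min_{q'} f_{q'}(t)$, where $q'$ ranges over the targets in $Q'$.
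\item If $q$ has a single edge $(q,(a,b),q')$ with $(a,b) \ne 0$ and $q' \in Q'$, then $f_q(t) \ge f_{q'}(t+a-b)-b$. If $a-b = -1$, we substitute $t+1$ for $t$ to obtain the required form.
\end{itemize}
For $q \in Q'$ and $t \in I$, both components of $(t+f_q(t),f_q(t))$ are positive, so no move from this vector is truncated. Since $\Lose$ is a trap, $(f_q)_{q \in Q'}$ is a solution on $I$.

\smallskip\noindent
\emph{The boundary is a least solution.}
Let $f'$ be a solution on $I$ with the same values at $\alpha$ and $\beta$. For $q \in Q'$ and $t \in I$, the condition on $\Delta f'$ gives
\[
f'_q(t) \ge f_q(\beta) > 0 \quad\text{and}\quad t+f'_q(t) \ge \alpha+f_q(\alpha) > 0.
\]
Thus both counters are positive throughout the set
\[
V = \{(q,(t+y,y)) \mid q \in Q',\ \alpha < t < \beta,\ y \ge f'_q(t)\}.
\]
A move from $V$ is not truncated and ends on a diagonal that belongs to $I$. If it leads to a full location, it ends in $\Lose$. If it follows an edge whose inequality holds for $f'$, it ends in $V$ or, on the diagonals $\alpha$ and $\beta$, in $\Lose$. Moreover, a location of $Q^+$ that belongs to Reacher or has a single edge has all its targets in $Q^+$. Hence $V \cup \Lose$ is a trap. It follows that $V \subseteq \Lose$, that is, $f \le f'$.

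\smallskip\noindent
\emph{The algorithm.}
By Proposition~\ref{prop:flat}, we can compute from $|Q|$ two numbers $p$ and $K$ with the following property. There are integers $t_0 \le \dots \le t_K$ such that each $[t_{k-1},t_k]$ is $p$-regular for $f = (f_q)_{q \in Q^+}$, all components of $\Delta f$ are $-1$ before $t_0$, and all are $0$ from $t_K$ on.

A \kw{template} consists of a set $S \subseteq Q$ and $K$ words of length $p$ over $\{-1,0\}^S$. There are finitely many templates. Together with parameters $t_0 \le \dots \le t_K$ and $z \in \Z^S$, a template defines a function $g : \Z \to \Z^S$. We have $g(t_0) = z$, the increments of $g$ between $t_{k-1}$ and $t_k$ repeat the $k$-th word, and the other increments are $-1$ before $t_0$ and $0$ from $t_K$ on. For a fixed template, the set
\[
U = \{(q,(x,y)) \in S \times \N^2 \mid y \ge g_q(x-y)\}
\]
is defined by a Presburger formula in $x$, $y$ and the parameters. Consequently, the statement that $U$ is a trap is a Presburger formula in the parameters.

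The set $\Lose$ is a trap of this form, and it contains every trap. So a configuration is in $\Lose$ if, and only if, for some template and some parameters, $U$ is a trap that contains it. This is a Presburger definition of $\Lose$ that we can write down. Its minimal elements form a finite definable set, which we can list because Presburger arithmetic is decidable.\qed
\end{proof}

Proposition~\ref{prop:red}, Theorem~\ref{thm:comp} and the proof of Theorem~\ref{thm:undec} also give the exact border for the unknown initial credit problem in energy games with resets.

\begin{corollary}
Whether Opponent wins a given reset program from a given line with some initial vector is decidable for two counters and undecidable for three.
\end{corollary}

\section{Conclusion}

The polynomial bound of~\cite{Rei13} for short-ranged zero-reachability games does not extend to a second counter unless $\mathrm{P} = \mathrm{PSPACE}$. With a third counter the problem is not elementary, and each further counter raises it by exactly one level of the fast-growing hierarchy. The approach that consists in computing the whole winning set extends to dimension two, and no further.

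Two questions remain in dimension two. The bounds that come out of Proposition~\ref{prop:flat} are not elementary, and we do not know whether the basis can be computed in elementary time. We also do not know the exact complexity of deciding whether Reacher wins from all initial vectors.

\end{document}
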